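# A Short Proof of Universal Approximation in $\ell_p$-norm Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $\ell_p$-norm neuron compares its input with a kernel by a distance instead of an inner product. Zhang et al. (NeurIPS 2024) state that point cloud networks built from these neurons approximate every Hausdorff-continuous set function and every integrable function on a compact set. We give a short direct proof of both assertions for all $1\le p\le\infty$. It rests on one observation: the usual averaging argument needs only that the averaging operation be monotone and positively homogeneous, so the $\ell_p$-norm can do the averaging itself. No earlier universal approximation theorem is used, and no ordinary neuron is simulated. Three $\ell_p$-norm layers and one max pooling suffice, uniformly over clouds of every size. We also give a short proof of the regret bound from the same paper.

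## 1 Introduction

Point cloud networks [2, 3] apply a shared map to each point, pool the results by a maximum, and process the pooled vector. Their basic operation is normally the inner product of an input $y$ with a kernel $w$. Zhang et al. [1] replace it with the distance

$$\|y-w\|_p=\Big(\sum_i|y_i-w_i|^p\Big)^{1/p},\qquad \|y-w\|_\infty=\max_i|y_i-w_i|. \tag{1}$$

Their main theorem [1, Theorem 1] says that the resulting networks remain universal approximators.

The standard route to such a theorem has four steps. One encodes the cloud as a vector, builds a decoder, approximates the resulting maps by a density theorem, and converts the approximants to the permitted neurons. The last step is awkward here, because density theorems produce linear combinations, which an $\ell_p$-norm neuron does not in general compute.

We keep the first step and replace the other three by one lemma. Place tent functions on a fine grid in feature space, and weight each tent by a value that the target takes nearby. At any input, the active tents all have nearly the same weight, so that weight can be pulled out of their $\ell_p$-norm. What remains is a Riemann sum, which is nearly independent of the input.

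**Contributions.** 1) We derive both parts of the universal approximation theorem from one elementary lemma, with no case distinction on $p$. 2) The network is explicit and has fixed depth, and all of its neurons are $\ell_p$-norm neurons. 3) We obtain the secondary result [1, Theorem 2], a regret bound, by viewing its optimizer as gradient descent with small errors.

## 2 Related Work

**Universal Approximation on Point Clouds.** Qi et al. [2] encode a cloud by soft occupancy of grid cells and leave the encoder and decoder to ordinary perceptrons. Related encodings use Gaussian kernels [7] or distances to fixed basis points [8]. Our first layer is a variant of these. Bueno and Hylton [9] treat clouds of unbounded size by extending the classical approximation theorem to general compact spaces. For inner product networks on vectors, elementary proofs are given by Monico [12] and Sung [13].

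**Networks with Distance Neurons.** Three arguments are closest to ours.

1) Chen et al. [4] prove $L^1$ universality for $p=1$. They cite the radial basis theorem of Park and Sandberg [6] and then simulate a signed sum with an $\ell_1$-norm neuron.

2) B. Zhang et al. [5] approximate Lipschitz functions for $p=\infty$ by a maximum of pyramids. This is also a short idea, but it depends on an $\ell_\infty$-norm neuron computing a maximum.

3) The proof in [1, Sec. A.2] combines [2] and [6], and two of its steps need repair. The perceptrons taken from [2] are not converted to $\ell_p$-norm neurons. Also, [6] requires a bounded integrable kernel but is applied to $\|\cdot\|_p$, which is neither.

With a sum as its output, our lemma is a form of the classical convolution and Riemann sum argument behind [6]. With a maximum, it resembles [5] and max-product approximation [11]. Units that take an $\ell_p$-norm of other units appear in [10]. What we add is a single estimate valid for every outer exponent, with weights read directly from the clouds, so that no decoder or conversion is needed.

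**Regret with Clipped Learning Rates.** The optimizer of [1] is of the AdaBound type [15]. Savarese [16] observed that clipped step sizes need not decrease, and gave a corrected analysis of AdaBound. We avoid this issue by reducing to Zinkevich's calculation [14].

## 3 Methodology

**Notations.** Fix $p\in[1,\infty]$ and a nonempty compact set $J\subset\mathbb R^k$. Write $t_+=\max(t,0)$ and $1/\infty=0$. Let $2^J$ denote the nonempty subsets of $J$, and let $d_H$ be the Hausdorff distance induced by $\|\cdot\|_p$. All norms on $\mathbb R^k$ give the same continuous set functions.

An *$\ell_p$-norm neuron* is a map

$$y\mapsto a\|y-w\|_p+b,\qquad a,b\in\mathbb R, \tag{2}$$

followed by the ReLU $t\mapsto t_+$ if it lies in a hidden layer. This is the convolution, batch normalization and ReLU block of PointNet++ with the convolution replaced by Eq. 1. For $p=1$ it is the model of [4, Definitions 1 and 2].

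An *$\ell_p$-PointNet++* is a PointNet++ built from these blocks. As in the proof in [1], we need only one set abstraction, whose group is the whole cloud. Thus a shared layer acts on each point, each channel is maximized over the cloud, and further layers act on the pooled vector. For an infinite set, the maximum means the supremum. A single point is treated as a one-point cloud.

### 3.1 Universal Approximation

**Theorem 1.** *Let $1\le p\le\infty$ and $\epsilon>0$.*

*(i) If $f:2^J\to\mathbb R$ is continuous with respect to $d_H$, there is an $\ell_p$-PointNet++ $\mathcal P$ such that*

$$|f(S)-\mathcal P(S)|\le\epsilon\qquad\text{for all }S\in2^J. \tag{3}$$

*It consists of a shared $\ell_p$-norm layer, max pooling, a second $\ell_p$-norm layer, and one output neuron.*

*(ii) If $g\in L^1(J)$, there is an $\ell_p$-PointNet++ $\mathcal P'$, consisting of one hidden $\ell_p$-norm layer and one output neuron, such that*

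$$\int_J|g(x)-\mathcal P'(x)|\,dx<\epsilon. \tag{4}$$

*In both parts, the output neuron can be chosen to be either an $\ell_p$-norm neuron or an ordinary fully connected one.*

The network is chosen after $\epsilon$, as it is in the proof in [1], and it does not depend on $S$ or on the size of $S$. In part (i) it has the form

$$v_j(S)=\max_{x\in S}\big(3r-\|x-z_j\|_p\big)_+,\qquad
\mathcal P(S)=a\,\Big\|\Big(c_w\big(r-\|v(S)-w\|_p\big)_+\Big)_{w\in W}\Big\|_p+b. \tag{5}$$

Here the $z_j$ form an $r$-net of $J$, the set $W$ is a finite piece of a grid, and $c_w\ge0$. The complete proof is in Sec. A.1.

### 3.2 Implementation of $\ell_p$-norm Nets

The activation and the scale $a$ are left implicit in [1]. Neither can be dropped from the architectures described there if the theorem is to hold for all $p$.

1) *Activation.* Let $p=1$, $J=[-1,1]^2$ and $g(x)=x_1x_2$. Without an activation, an $\ell_1$-norm layer followed by a fully connected layer has the form $\mathcal P'(x)=u_1(x_1)+u_2(x_2)$. Its integral against $\operatorname{sgn}(x_1x_2)$ is $0$, while that of $g$ is $1$. Hence $\int_J|g-\mathcal P'|\ge1$.

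2) *Scale.* If $p=\infty$ and $|a|=1$ in every neuron, each layer is 1-Lipschitz [5]. A pooled network of such layers is 1-Lipschitz for $d_H$, and so is every uniform limit of these networks.

## 4 Optimization

**Notations.** Let $\mathcal F\subset\mathbb R^n$ be compact and convex, with $\ell_\infty$-diameter at most $B_\infty$, and let $\Pi_{\mathcal F}$ be the Euclidean projection onto it. In round $t$, the player receives a subgradient $\mathbf g_t$ at $\mathbf x_t$ of a convex loss $h_t$. Convexity of $\mathcal F$ and the subgradient property are also used in [1, Sec. A.3].

The optimizer OMD of [1] has parameters $p_1>0$, $p_2,p_3\in\mathbb R$ and $q_0,q\in(0,1)$. Starting from $\mathbf x_1\in\mathcal F$ and $\mathbf m_0=0$, with $q_t=q_0q^t$, it performs

$$\begin{aligned}
\mathbf m_t&=q_t\mathbf m_{t-1}+(1-q_t)\mathbf g_t,\\
\hat\alpha_t&=\min\big\{\max\{p_1(1+p_2e^{-t}),A_t\},\ p_1(1+p_3/t)\big\},\\
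\mathbf x_{t+1}&=\Pi_{\mathcal F}\big(\mathbf x_t-\hat\alpha_t\mathbf m_t/\sqrt t\big),
\end{aligned} \tag{6}$$

where $A_t$ is an arbitrary proposed learning rate.

**Theorem 2.** *Suppose $\|\mathbf g_t\|_2\le B_2$ for all $t$. Put $D=\sqrt nB_\infty$ and $\kappa=\max(|p_2|,|p_3|)$. For every $T\ge1$ and $\mathbf x^\star\in\mathcal F$,*

$$\sum_{t=1}^T\big(h_t(\mathbf x_t)-h_t(\mathbf x^\star)\big)\le\Big(\frac{D^2}{2p_1}+p_1(1+\kappa)^2B_2^2+2\kappa DB_2\Big)\sqrt T+\frac{2DB_2\,q_0q}{1-q}. \tag{7}$$

The dimension $n$ also enters the bound derived in [1, Sec. A.3]. The proof is in Sec. A.2 and is independent of Theorem 1.

## 5 Comparison with Earlier Proofs

Tab. 1 shows which steps have been removed.

Table 1: **Steps in a proof of universality.**

| Step | Earlier arguments | This proof |
|---|---|---|
| Encode the cloud | Soft occupancy and a threshold [1, 2] | Pooled tents |
| Build a decoder | Reconstruct a cloud and apply $f$ [1, 2, 7] | Not needed |
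| Approximate | A density theorem for perceptrons or radial basis networks [1, 2, 4, 9] | One inequality and a Riemann sum |
| Convert to distance neurons | Separate constructions for $p=1$ [4] and $p=\infty$ [5] | Not needed |

Beyond elementary analysis, the proof of Theorem 1 uses two textbook facts. Each serves only to obtain a uniformly continuous target.

- **(F1)** The nonempty closed subsets of a compact metric space form a compact metric space under $d_H$ [17, Sec. 7.3].
- **(F2)** Continuous functions are dense in $L^1(J)$ [18, Theorem 3.14].

## 6 Limitations

Like the original, Theorem 1 is qualitative. Our grid lies in feature space and can be very large, so the construction is not a practical design. Theorem 2 concerns true subgradients of convex losses and gives no guarantee for nonconvex training with surrogate gradients. Our claim of simplicity is relative to the proofs discussed in Sec. 2, which are the closest we know.

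## 7 Conclusion

An $\ell_p$-norm of nonnegative tents can play the role that a sum plays in classical approximation. This gives both parts of the universal approximation theorem of [1], for every $p$, from one lemma.

## References

[1] L. Zhang, Y. Zhong, J. Wang, Z. Min, R. Wang, and L. Liu. Rethinking 3D convolution in $\ell_p$-norm space. *NeurIPS*, 2024.

[2] C. R. Qi, H. Su, K. Mo, and L. J. Guibas. PointNet: Deep learning on point sets for 3D classification and segmentation. *CVPR*, 2017.

[3] C. R. Qi, L. Yi, H. Su, and L. J. Guibas. PointNet++: Deep hierarchical feature learning on point sets in a metric space. *NeurIPS*, 2017.

[4] H. Chen, Y. Wang, C. Xu, C. Xu, C. Xu, and T. Zhang. Universal adder neural networks. arXiv:2105.14202, 2021.

[5] B. Zhang, T. Cai, Z. Lu, D. He, and L. Wang. Towards certifying $\ell_\infty$ robustness using neural networks with $\ell_\infty$-dist neurons. *ICML*, 2021.

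[6] J. Park and I. W. Sandberg. Universal approximation using radial-basis-function networks. *Neural Computation*, 3(2):246–257, 1991.

[7] T. Suzuki, K. Ozawa, and Y. Sekikawa. Rethinking PointNet embedding for faster and compact model. arXiv:2007.15855, 2020.

[8] S. Prokudin, C. Lassner, and J. Romero. Efficient learning on point clouds with basis point sets. *ICCV*, 2019.

[9] C. Bueno and A. Hylton. On the representation power of set pooling networks. *NeurIPS*, 2021.

[10] C. Gulcehre, K. Cho, R. Pascanu, and Y. Bengio. Learned-norm pooling for deep feedforward and recurrent neural networks. *ECML PKDD*, 2014.

[11] B. Bede, L. Coroianu, and S. G. Gal. *Approximation by Max-Product Type Operators*. Springer, 2016.

[12] C. Monico. An elementary proof of a universal approximation theorem. arXiv:2406.10002, 2024.

[13] C. Sung. Geometric separation and constructive universal approximation with two hidden layers. arXiv:2602.12482, 2026.

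[14] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[15] L. Luo, Y. Xiong, Y. Liu, and X. Sun. Adaptive gradient methods with dynamic bound of learning rate. *ICLR*, 2019.

[16] P. Savarese. On the convergence of AdaBound and its connection to SGD. arXiv:1908.04457, 2019.

[17] D. Burago, Y. Burago, and S. Ivanov. *A Course in Metric Geometry*. AMS, 2001.

[18] W. Rudin. *Real and Complex Analysis*, 3rd edition. McGraw-Hill, 1987.

# Appendix

## A Additional Theoretical Analysis

### A.1 Proof of Theorem 1

The lemma says that if a feature vector nearly determines the target, then one hidden layer and one norm recover the target from it.

**Lemma 1.** *Let $X$ be a nonempty set, let $v:X\to\mathbb R^m$ and $f:X\to\mathbb R$ be bounded, and let $r,\eta>0$. Suppose that for all $S,T\in X$,*

$$\|v(S)-v(T)\|_p<2r\quad\Longrightarrow\quad|f(S)-f(T)|\le\eta. \tag{8}$$

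*Put $\varphi(y)=(r-\|y\|_p)_+$. For each $s\in[1,\infty]$ there are a finite set $W\subset\mathbb R^m$, weights $c_w\ge0$, and $a,b\in\mathbb R$ such that*

$$Q(S)=a\,\big\|\big(c_w\,\varphi(v(S)-w)\big)_{w\in W}\big\|_s+b$$

*satisfies $|Q(S)-f(S)|\le2\eta$ for all $S\in X$.*

*Proof.* Since $b$ absorbs constants, we may assume $0\le f\le B$ and take $b=0$. For $w\in\mathbb R^m$ set

$$c_w=\sup\{f(T):\|v(T)-w\|_p<r\},\qquad \sup\emptyset=0.$$

If $\varphi(v(S)-w)>0$, then $S$ occurs in this supremum, and every $T$ that occurs has $\|v(S)-v(T)\|_p<2r$. By Eq. 8,

$$f(S)\le c_w\le f(S)+\eta\qquad\text{whenever }\varphi(v(S)-w)>0. \tag{9}$$

For a mesh $0<\delta\le1$, let $W$ be the set of points of $\delta\mathbb Z^m$ at distance less than $r$ from $v(X)$. It is finite because $v$ is bounded, and it contains every grid point whose tent is nonzero at some $v(S)$. Put

$$a=\frac{\delta^{m/s}}{\|\varphi\|_{L^s}},\qquad N(y)=a\,\big\|\big(\varphi(y-w)\big)_{w\in\delta\mathbb Z^m}\big\|_s.$$

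The $\ell_s$-norm is homogeneous, and it is monotone on nonnegative vectors. So Eq. 9 gives

$$f(S)\,N(v(S))\le Q(S)\le\big(f(S)+\eta\big)\,N(v(S)). \tag{10}$$

Next, $N\to1$ uniformly as $\delta\to0$, by convergence of Riemann sums. In detail, fix $y$ and let $\psi$ be the step function equal to $\varphi(y-w)$ on the cube $y-w+[0,\delta)^m$, for each $w\in\delta\mathbb Z^m$. Then $N(y)=\|\psi\|_{L^s}/\|\varphi\|_{L^s}$. Since $\varphi$ is 1-Lipschitz for $\|\cdot\|_p$, we have $|\psi-\varphi|\le m\delta$, and both functions vanish outside $[-r-1,r+1]^m$. Hence $\|\psi-\varphi\|_{L^s}\le m\delta(2r+2)^{m/s}$ for every $y$.

Choose $\delta$ so that $|N-1|<\eta/(B+\eta)$ everywhere. Then Eq. 10 gives $f(S)-\eta\le Q(S)\le f(S)+2\eta$. $\square$

The function $Q$ is already a network on the features $v(S)$. Since $c_w\ge0$, each entry

$$c_w\varphi(y-w)=\big(-c_w\|y-w\|_p+c_wr\big)_+$$

is a hidden $\ell_p$-norm neuron. For $s=p$, the output is an $\ell_p$-norm neuron with kernel $0$. For $s=1$, it is a fully connected neuron, because the $\ell_1$-norm of a nonnegative vector is the sum of its entries. Either choice of $s$ may be used below.

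**Part (i).** A set and its closure are at Hausdorff distance $0$, so $f$ takes the same value on both. By (F1), $f$ is therefore bounded and uniformly continuous. Choose $r>0$ such that $d_H(S,T)\le4r$ implies $|f(S)-f(T)|\le\epsilon/2$. Choose $z_1,\dots,z_m$ such that every point of $J$ is within distance $r$ of some $z_j$, and set

$$v_j(S)=\max_{x\in S}\big(3r-\|x-z_j\|_p\big)_+\in[0,3r].$$

This is a shared $\ell_p$-norm layer followed by max pooling.

Suppose $\|v(S)-v(T)\|_p<2r$, and let $x\in S$. Take $j$ with $\|x-z_j\|_p\le r$. Then $v_j(S)\ge2r$, so $v_j(T)>0$. Thus some point of $T$ lies within $3r$ of $z_j$, and hence within $4r$ of $x$. By symmetry, $d_H(S,T)\le4r$. So Eq. 8 holds with $\eta=\epsilon/2$, and Lemma 1 gives the network $\mathcal P=Q$.

**Part (ii).** By (F2), choose a continuous $g_0$ on $J$ with $\int_J|g-g_0|<\epsilon/2$. Choose $\eta>0$ with $2\eta\operatorname{vol}(J)\le\epsilon/2$. Since $g_0$ is uniformly continuous, Eq. 8 holds for $X=J$, $v(x)=x$, $f=g_0$ and some $r>0$. Lemma 1 gives a network $\mathcal P'=Q$ with $|\mathcal P'-g_0|\le2\eta$ on $J$. Therefore $\int_J|g-\mathcal P'|<\epsilon$. $\blacksquare$

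### A.2 Proof of Theorem 2

The clipped rate lies between its two bounds, and $e^{-t}\le1/t$. Hence $\hat\alpha_t=p_1(1+\theta_t)$ with $|\theta_t|\le\kappa/t$. Put $\gamma_t=p_1/\sqrt t$ and $\mathbf u_t=(1+\theta_t)\mathbf m_t$, so that

$$\mathbf x_{t+1}=\Pi_{\mathcal F}(\mathbf x_t-\gamma_t\mathbf u_t).$$

By induction, $\|\mathbf m_t\|_2\le B_2$. Also $\mathbf m_t-\mathbf g_t=q_t(\mathbf m_{t-1}-\mathbf g_t)$. Therefore

$$\|\mathbf u_t\|_2\le(1+\kappa)B_2,\qquad\|\mathbf u_t-\mathbf g_t\|_2\le B_2(\kappa/t+2q_t). \tag{11}$$

We now follow [14]. Let $d_t=\|\mathbf x_t-\mathbf x^\star\|_2\le D$. Projection onto $\mathcal F$ does not increase the distance to $\mathbf x^\star$, so

$$d_{t+1}^2\le d_t^2-2\gamma_t\langle\mathbf u_t,\mathbf x_t-\mathbf x^\star\rangle+\gamma_t^2\|\mathbf u_t\|_2^2.$$

Combining this with the subgradient inequality and Eq. 11 gives

$$h_t(\mathbf x_t)-h_t(\mathbf x^\star)\le\langle\mathbf g_t,\mathbf x_t-\mathbf x^\star\rangle\le\frac{d_t^2-d_{t+1}^2}{2\gamma_t}+\frac{\gamma_t}{2}(1+\kappa)^2B_2^2+DB_2\Big(\frac\kappa t+2q_t\Big).$$

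Sum over $t\le T$. Since $1/\gamma_t$ increases and $d_t\le D$, summation by parts bounds the sum of the first terms by $D^2/(2\gamma_T)$. For the other terms, use $\sum_{t\le T}1/t\le\sum_{t\le T}1/\sqrt t\le2\sqrt T$ and $\sum_{t\ge1}q_t=q_0q/(1-q)$. This gives Eq. 7. $\blacksquare$
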